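# Thresholds for SOS and SDP relaxations of sensor network localization on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare convex relaxations of noiseless sensor network localization on random networks. The $n$ sensors are independent and uniform in a cube, a fixed affinely spanning set of anchors lies in its interior, and each distance is measured independently with probability $D/n$. In the plane, the following hold with high probability. The edge-based semidefinite programming (ESDP) relaxation becomes exact when $D$ is of order $(\ln n)^{5/2}$. Nie's sparse sum of squares (SOS) relaxation is already exact for $D\ge C(\ln n)^{7/3}$, and its analogue of order $O(\ln(2/\epsilon))$ is exact for $D\ge(\ln n)^{2+\epsilon}$, for each fixed $\epsilon\in(0,1]$. For $D\le c(\ln n)^2$ no order is exact, although the full SDP relaxation is exact whenever $D/\ln n\to\infty$. We prove corresponding results in every fixed dimension $d\ge2$, where the limiting exponent is $d$.

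**Keywords** Sensor network localization · Sum of squares relaxation · Edge-based relaxation · Random graph · Exact recovery

## 1 Introduction

Sensor network localization asks for the positions of $n$ *sensors* in $\mathbb R^d$. The data are the positions of some *anchors* and the distances $d_{ij}$ between the pairs of nodes in an edge set $\mathcal A$. In this paper the distances carry no noise.

Because the problem is NP-hard, it is commonly replaced by a convex relaxation. The SDP relaxation of Biswas and Ye [1] has one semidefinite block involving all sensors. The ESDP relaxation [12, 18] and Nie's sparse-SOS relaxation [11] have one small block per edge, holding moments of degree two and four respectively. Gouveia and Pong [5] proved that sparse-SOS is at least as strong as ESDP. In their experiments with independently sampled edges (their Type I), it located many more sensors than ESDP, and often more than SDP. This raises two questions. How much does a higher degree gain on typical networks? Can it make up for the small blocks?

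We study both questions for Type I networks with uniformly distributed sensors and a fixed set of anchors, as specified in Sect. 2. Let $D/n$ be the edge probability and $L=\ln n$. With high probability, we obtain the following.

| Relaxation | Not exact if $D$ is at most | Exact if $D$ is at least |
|---|---|---|
| ESDP | $cL^{(3d-1)/2}$ | $CL^{(3d-1)/2}$ |
| Nie's sparse-SOS | $cL^d$ | $CL^{d+(d-1)^2/(2d-1)}$ |
| Sparse-SOS of order $O(\ln(2/\epsilon))$ | $cL^d$ | $L^{d+\epsilon}$ |
| Locally consistent probability measures | $cL^d$ | $CL^d$ |

Thus Nie's relaxation has a strictly smaller exponent than ESDP, and the exponents of the hierarchy tend to $d$. The lower bound $cL^d$ persists when a block may be any set of nodes that are pairwise within $cL/\ln L$ hops. By contrast, $D/L\to\infty$ suffices for SDP in every fixed dimension.

We fix notation in Sect. 2 and describe the relaxations and earlier work in Sect. 3. Section 4 contains the probabilistic lemmas. We treat ESDP in Sect. 5 and the sparse-SOS relaxations in Sect. 6. In Sect. 7 we prove the lower bound for all orders and compare it with SDP.

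## 2 Notation

Fix $d\ge2$. Let $Q\subset\mathbb R^d$ be a cube of diameter one centered at the origin, with volume normalized so that $\operatorname{vol}Q=1$. Node $i$ has true position $p_i$. The sensor positions are independent and uniform in $Q$. The anchors form a fixed finite subset of the interior of $Q$ that affinely spans $\mathbb R^d$. Every pair of nodes, other than a pair of anchors, is an edge with probability $D/n$, independently of everything else.

We write $|\cdot|$ for the Euclidean norm, and *whp* means with probability tending to one. The positive constants $c,C$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $d$, the anchors and the order of the relaxation. We put
$$L=\ln n,\qquad \theta=(L^d/D)^{1/(d-1)},\qquad \eta=(L^d/D)^{1/d}.$$
If $D\ge L^d$, then $\theta\le\eta\le1$. An oriented edge $(i,j)$ has *length* $r=d_{ij}$ and *direction* $f=(p_j-p_i)/r$. The length of a walk is the sum of the lengths of its edges.

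Deleting edges or anchors only removes constraints. We may therefore prove each result with $D$ equal to the stated bound. In proofs of exactness we may also assume that there are exactly $d+1$ anchors.

## 3 Convex relaxations for sensor network localization

Since there is no noise, a solution of a relaxation is a feasible point that satisfies all the relaxed distance equations. For an anchor $a$, we always have $x_a=p_a$.

### 3.1 SDP type relaxations

A solution of the SDP relaxation amounts to a realization of the measured distances in some $\mathbb R^{d'}\supseteq\mathbb R^d$, with the anchors in place [13]. The relaxation is *exact* if the true configuration is the only such realization.

In ESDP, let $x_i$ be the recovered position and $\tau_i^2$ the individual trace of sensor $i$, with $\tau_i\ge0$. Put $\tau_a=0$ for anchors. By Schur complements, the constraint on an edge asks for a number $y$ with $|y|\le\tau_i\tau_j$ and $|x_i-x_j|^2+\tau_i^2+\tau_j^2-2y=d_{ij}^2$. The solutions are therefore described by
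$$(\tau_i-\tau_j)^2\le d_{ij}^2-|x_i-x_j|^2\le(\tau_i+\tau_j)^2\qquad\forall(i,j)\in\mathcal A.\tag{1}$$
ESDP is *exact* if (1) forces $x=p$ and $\tau=0$.

### 3.2 SOS type relaxations

Let $g_{ij}=|x_i-x_j|^2-d_{ij}^2$. Consider the span of the polynomials of degree at most $2q$ that depend on a single sensor or on the ends of a single edge. A solution of the *sparse-SOS relaxation of order $q$* is a linear functional $\mathsf E$ on this space such that $\mathsf E1=1$ and
$$\mathsf E[h^2]\ge0\quad(\deg h\le q),\qquad \mathsf E[g_{ij}h]=0\quad(\deg h\le2q-2).\tag{2}$$
In the first condition $h$ depends on a single sensor or edge, and in the second on $(x_i,x_j)$. The blocks have size at most $\binom{2d+q}{q}$.

Nie's relaxation minimizes $\sum\mathsf E[g_{ij}^2]$ subject to the first condition with $q=2$. By the Cauchy–Schwarz inequality, its solutions are precisely those of order two. The recovered position of sensor $i$ is $\mathsf Ex_i$. The relaxation is *exact* if every solution has $\mathsf E|x_i-p_i|^2=0$ for all $i$.

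### 3.3 Local solutions

A *local solution of range $\rho\ge1$* assigns a probability measure on $(\mathbb R^d)^B$ to each set $B$ of nodes that are pairwise within $\rho$ hops. We require that these measures be consistent under taking marginals. We also require that, almost surely, the anchors in $B$ be in place and the edges in $B$ have their measured lengths.

The moments of a compactly supported local solution satisfy (2) for every $q$. More generally, they satisfy every constraint on such a block $B$ that is valid for all probability measures on realizations of $B$.

### 3.4 Known results

ESDP is exact for generic networks with a trilateration ordering that starts at the anchors; see [5, Sect. 3.2] and [19]. In our model this needs a sensor adjacent to $d+1$ anchors, and hence $D\gtrsim n^{d/(d+1)}$. Sparse moment hierarchies [17] converge under a running intersection condition [8], which the edges of a graph with cycles do not satisfy. We know of no earlier threshold for an edge-based relaxation in this model.

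Random graphs become generically globally rigid at $D\sim L$ [10]. For relaxations with one large block, Tasissa and Lai [14] prove recovery from $O(nL^2)$ random distances under a coherence assumption. Javanmard and Montanari [7] treat random geometric graphs.

Local solutions are a continuous version of locally consistent marginals [16]. Building them from Markov chains on trees is a standard method for proving integrality gaps; see, for example, [3]. The additional difficulty here is that the anchors are fixed and every distance must hold exactly.

## 4 Walks in random networks

### 4.1 Cheap walks

Consider a walk with edge lengths $r_1,r_2,\dots$. Let $\delta_t$ be the angle between its $t$th edge and the preceding one, with $\delta_1=0$. We use two costs: the length $\sum r_t$, and the *bending cost* $\sum(r_t+\sqrt{r_t}\sin\delta_t)$.

Fix a cost, a number $T>0$, and a set of *roots* containing the anchors. A non-backtracking walk from a root is *cheap* if its cost is less than $T$. It is *relevant* if it is cheap, or becomes cheap when its last edge is deleted. The next lemma allows arbitrary prescribed anchor positions in $Q$.

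**Lemma 1** *Let $\alpha=d$ for the length and $\alpha=(3d-1)/2$ for the bending cost. There is $c=c(d,T)>0$ with the following property. If $1\le D\le cL^\alpha$, then for any prescribed set of at most $2n^{1/20}$ roots, whp there are at most $n^{1/4}$ relevant walks and their endpoints are distinct. The probability bound is uniform in the set of roots.*

*Proof* Condition on the positions of the earlier nodes of a path. The mean of $\exp(-\lambda\cdot\text{cost of the next edge})$ is $O(\lambda^{-d})$ for the length. For the bending cost, and any edge after the first, it is at most a constant times
$$\int_0^\infty r^{d-1}e^{-\lambda r}\int_0^\pi e^{-\lambda\sqrt r\sin\delta}\sin^{d-2}\delta\;d\delta\,dr\lesssim\int_0^\infty \frac{r^{d-1}e^{-\lambda r}}{(\lambda\sqrt r)^{d-1}}\,dr\lesssim\lambda^{-(3d-1)/2}.$$
Choose $\lambda\asymp D^{1/\alpha}$ so that $D$ times this mean is at most $1/2$. Choose $c$ so that $e^{\lambda T}\le n^{1/10}$.

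Count the relevant walks that are simple paths and contain only one root. Bound the factors for the first and last edges by $D$, and sum a geometric series over the other edges. The expected count is $O(n^{1/20}D^2e^{\lambda T})=O(n^{1/5})$, so whp the count is at most $n^{1/4}$.

Now explore from the roots, revealing all pairs at the endpoint of one cheap walk at a time. Stop if a newly revealed edge leads to a node already discovered. Until this happens, only paths of the kind just counted appear. While at most $n^{1/4}$ nodes have been discovered, at most $n^{1/2}$ pairs of discovered nodes are tested. The probability of stopping is therefore at most $Dn^{-1/2}+o(1)$. □

We use Lemma 1 as follows. We assign a state to each relevant walk, recursively along the walk, so that every walk of cost at least $T$ receives the same *terminal* state. Each endpoint receives the state of its walk, and all other nodes receive the terminal state. Every edge is then either the last edge of a relevant walk, or joins two terminal nodes.

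### 4.2 Walks of prescribed shape

In this subsection $L^d\le D\le L^{2d}$, and $b$ is a large constant depending on $d$. Let $n_t=2^t\lceil L\rceil$, and let $K$ be the least integer with $n_K\ge10dn/D$. Then $L\le K\le2L$ for large $n$.

Whp every convex $W\subseteq Q$ with $\operatorname{vol}W\ge1/D$ contains at least $\frac n2\operatorname{vol}W$ sensors. To see this, apply Chernoff's bound to a grid of about $\sqrt n$ equal subcubes. Those meeting the boundary of $W$ have total volume $O(n^{-1/(2d)})$. We condition on positions with this property.

A *plan* from a node $v$ consists of convex subsets of $Q$, called *windows*. There is a first window, of volume at least $bL/D$. For each sequence $v,i_1,\dots,i_t$ with $1\le t<K$, there is a list of $2^{d-1}$ windows of volume at least $b/D$, with repetition allowed. Plans may depend on the positions but not on the edges.

A *strategy* picks one window from each list and may depend on the whole graph. A sequence $v,i_1,\dots,i_K$ *follows* the strategy if $i_1$ lies in the first window and every later node lies in the window picked for it.

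**Lemma 2** *Fix plans from two distinct nodes $v,v'$. With probability at least $1-n^{-3}$, for every pair of strategies there is a walk*
$$v,i_1,\dots,i_K,i_K',\dots,i_1',v'$$
*whose halves, read from $v$ and from $v'$, follow these strategies.*

*Proof* Give each ordered pair an independent arc with probability $D/(2n)$. The network can be coupled so that it contains the underlying edges, apart from pairs of anchors, which we do not use. We grow disjoint trees from $v$ and $v'$, each with $n_t$ sensors in generation $t$. By Chernoff's bound, both first generations exist except with probability $n^{-4}$.

Fix a list of picks for the nodes of the trees, in order of appearance. To form generation $t+1$, examine the nodes of generation $t$ in turn. A node *succeeds* if it has four unused out-neighbors in its window, and it then takes them as children. If at least half the nodes of each tree succeed, we keep $n_{t+1}$ children in each tree and release the rest.

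At most $7n_K\le140dn/D$ nodes are in use at any time. Each window thus contains at least $bn/(4D)$ unused sensors. The arcs leaving the current node have not been examined, so it fails with conditional probability at most $e^{-b/20}$ when $b$ is large.

There are at most $2^{4dn_t}$ lists of picks through generation $t$. Hence the probability that growth fails for some list is at most
$$\sum_{t\ge1}2^{4dn_t}\,2^{n_t+1}e^{-bn_t/40}\le n^{-4}.$$
Finally, the arcs between the two last generations have not been examined. For a fixed list, all are absent with probability at most $\exp(-Dn_K^2/2n)\le e^{-5dn_K}$, and there are at most $2^{2dn_K}$ lists. Any pair of strategies produces one of these lists. □

Suppose now that there are $d+1$ anchors. The *cluster* of an anchor $a$ is the set of sensors in the ball of volume $bL/D$ centered at $p_a$. This ball has radius $O(\eta)$. The *tube* of two anchors is the set of sensors within $C_1\theta/L$ of the middle third of the segment joining them, where $C_1$ is a large constant. Given a unit vector $e$, the *tilt* of an edge is $\min(|f-e|,|f+e|)$.

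**Lemma 3** *Whp the following hold for every anchor $a$ and sensor $v$.*

(a) *The sensor $v$ has a neighbor in every cluster, and is joined to $a$ by a walk of length $|p_v-p_a|+O(\eta)$.*

(b) *If $v$ is in the tube of $a$ and another anchor, it is joined to $a$ by a walk of length $|p_v-p_a|+O(\theta^2)$.*

(c) *Let $e$ be either unit vector along* (i) *the line through $p_a$ and $p_v$, or* (ii) *a line through $p_a$ and another anchor, provided $v$ is in the cluster of $a$. For every integer $1\le R\le L$ there is a walk from $a$ to $v$, called an $R$-zigzag, which consists of*

- *$O(L)$ forward edges, with $r\asymp R/L$ and $|f-e|\lesssim\theta R^{-d/(d-1)}$;*
- *$O(R)$ long edges, with $r\asymp1$ and tilt $O(\theta/L)$.*

*In case* (ii), *all inner nodes lie in the tube, and the last edge is long but its tilt is only required to be $O(\eta)$.*

*Proof* The first assertion of (a) follows from a union bound. For the rest, apply Lemma 2 to $O(nL)$ pairs of plans, with all windows in each list equal.

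For (a), take as windows the balls about $p_a$ of the least allowed volume. They have radius $O(D^{-1/d})=O(\eta/L)$, except for the first windows, which have radius $O(\eta)$.

For (c), choose segments $I,I'$ of the line, of fixed length, at distance $\gtrsim1$ from each other and from $p_a$, $p_v$ and $\partial Q$. In case (i), take them on the side of $p_a$ opposite to $p_v$. In case (ii), take them in the middle third between the anchors. Both first windows are the cylinder about $I'$ of volume $bL/D$, whose radius is $\asymp\theta/L$.

Cut $I$ into $2\lceil L/R\rceil+2$ equal pieces, and surround every second piece by a cylinder of volume $b/D$. These cylinders have length $\asymp R/L$ and radius $\asymp(\theta/L)R^{-1/(d-1)}$. Let the remaining inner nodes visit them cyclically in the direction $e$. Steps to the next cylinder are forward edges. The $O(R)$ returns to the first cylinder are long, as are the two edges at each end of the walk.

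For (b), place cylinders in order along the segment from $p_a$ to $p_v$. Use one of length $\asymp1$, then $2K-2$ of length $\asymp1/L$, then another of length $\asymp1$. Leave gaps comparable to the adjacent lengths, and take all radii $\asymp\theta/L$. With $e$ pointing from $p_a$ to $p_v$, every edge has $|f-e|\lesssim\theta$. The length of the walk exceeds $|p_v-p_a|$ by $\sum r|f-e|^2/2\lesssim\theta^2$. □

## 5 The threshold of the ESDP relaxation

Our first result determines the ESDP threshold up to a constant factor.

**Theorem 1** *Consider the model of Sect. 2.*

(a) *If $D\le cL^{(3d-1)/2}$, then whp ESDP has a solution in which every individual trace is positive and all but $n^{1/4}$ sensors are misplaced. This remains true for any prescribed set of at most $n^{1/20}$ anchors in $Q$.*

(b) *If $D\ge CL^{(3d-1)/2}$, then whp ESDP is exact.*

*Proof* For vectors $u_i$ that vanish at the anchors, write $s_{ij}=-2\langle p_i-p_j,u_i-u_j\rangle$.

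(a) Apply Lemma 1 with the bending cost, $T=33$, and the anchors as roots. In particular, no sensor is adjacent to two anchors. We shall find $u_i$ and $\tau_i>0$ for all sensors such that
$$(\tau_i-\tau_j)^2<s_{ij}<(\tau_i+\tau_j)^2\ \text{ between sensors},\qquad s_{aj}=\tau_j^2\ \text{ on anchor edges}.\tag{3}$$
This suffices. For $x=p+tu$, we have $d_{ij}^2-|x_i-x_j|^2=ts_{ij}-t^2|u_i-u_j|^2$. Give sensor $j$ the trace $t\tau_j^2-t^2|u_j|^2$ if it is adjacent to an anchor, and $t\tau_j^2$ otherwise. Then (1) holds for small $t>0$.

The state of a walk ending at $j$ is a pair of numbers $(z_j,\tau_j)$. We set $u_j=-p_j+z_jf$, where $f$ is the direction of the last edge. The terminal state is $(0,1)$. Between terminal nodes $s_{ij}=2r^2\in(0,4)$, so (3) holds.

Extend a walk from $i$ to $j$ by an edge of length $r$, angle $\delta$ and cost $\gamma=r+\sqrt r\sin\delta$. We may choose $s_{ij}$ freely, and then
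$$z_j=z_i\cos\delta+r-\frac{s_{ij}}{2r}.\tag{4}$$
On the first edge, $z_i\cos\delta$ is replaced by $\langle p_a,f\rangle$. There we take $\tau_j=r$ and $s_{aj}=r^2$, which gives $|z_j|\le1$.

While $0<\tau_i<1$, put $\tau_j=\min(1,\tau_i+\gamma)$. Choose $s_{ij}$ satisfying (3) and $s_{ij}\le2(\tau_j-\tau_i)^2$. Then $s_{ij}/2r\le2r+2\sin^2\delta$. Since $|\cos\delta|\le1-\frac12\sin^2\delta$,
$$|z_j|\le|z_i||\cos\delta|+r+2\sin^2\delta\le\max(|z_i|,4)+r.$$
Thus $\tau$ reaches $1$ after length at most $2$ and cost at most $3$. At that point $|z|\le6$.

From then on keep $\tau=1$. Obtain $z_j$ by moving $z_i\cos\delta$ toward zero by $r/2$, stopping at zero. By (4), $s_{ij}\in[r^2,3r^2]$, so (3) holds. If $z_j\ne0$, then
$$\sqrt{|z_i|}-\sqrt{|z_j|}\ge\frac{|z_i|\sin^2\delta+r}{4\sqrt{|z_i|}}\ge\max\Big(\frac{\sqrt r\sin\delta}2,\frac r{4\sqrt6}\Big)\ge\frac\gamma{12}.$$
Since $12\sqrt6<30$, every walk of cost at least $33$ is terminal. A terminal sensor is placed at $(1-t)p_i$, which almost surely differs from $p_i$.

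(b) Put $\kappa=(L\theta^2)^{1/3}$. This constant is arbitrarily small when $C$ is large. Given a solution of (1), let $u_i=x_i-p_i$ and $\sigma_i=(|u_i|^2+\tau_i^2)^{1/2}$. Adding $|u_i-u_j|^2$ to (1) and using the triangle inequality in $\mathbb R^{d+1}$ gives
$$(\sigma_i-\sigma_j)^2\le s_{ij}\le(\sigma_i+\sigma_j)^2.\tag{5}$$
Let $M=\max_i(|u_i|+\sigma_i^2)$, and suppose that $M>0$.

Fix $d+1$ small closed balls in the interior of the simplex of anchors, such that any choice of one point from each is affinely independent. Let $v$ be a sensor in one of them, $a$ an anchor, and $e$ the unit vector from $p_a$ to $p_v$. We claim that
$$\langle u_v,e\rangle+c\sigma_v^2\le O(\kappa M).\tag{6}$$

Identify $e^\perp$ with $\mathbb R^{d-1}$, and call $\phi\in e^\perp$ the *slope* of $f(\phi)=(e+\phi)/|e+\phi|$. In the plan from $a$, the first window is
$$\{p_a+t(e+\phi):0\le t\le c_1,\ \|\phi\|_\infty\le\theta'\}.$$
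After an edge of slope $\phi$ ending at $i$, the windows are
$$\{p_i+t(e+\phi+\psi):0\le t\le c_1/L,\ \psi\in\mathcal O,\ \|\psi\|_\infty\le\theta'\},$$
one for each orthant $\mathcal O$ of $e^\perp$. The plan from $v$ is the same with $-t$ in place of $t$.

Choose $c_1$ so that each half advances at most $|p_v-p_a|/3$ along $e$. Some $\theta'\asymp\theta$ then gives the required volumes. A window that is undefined or not contained in $Q$ is replaced by $Q$; our strategies will never meet this case. Whp the conclusion of Lemma 2 holds for all these plans.

Number the nodes of the walk $0,\dots,N$, where $N=2K+1$. Let $r_t,f_t,\phi_t$ belong to the edge from $t-1$ to $t$. Put
$$\alpha_t=\frac{s_{t-1,t}}{2r_t}=\langle u_{t-1}-u_t,f_t\rangle\ge0,\qquad B_t=\langle u_t,f_{t+1}-f_t\rangle.$$
Then $\langle u_{t+1},f_{t+1}\rangle-\langle u_t,f_t\rangle=B_t-\alpha_{t+1}$. Hence any sum of consecutive $B_t$ is at least $-2M$, and
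$$\langle u_v,f_N\rangle+\sum_{t=1}^N\alpha_t=\sum_{t=1}^{N-1}B_t.\tag{7}$$

At node $t$ of the first half, pick an orthant on which the derivative at $\phi_t$ of
$$\phi\mapsto\langle u_t,f(\phi)\rangle+\kappa^{-2}M|\phi|^2$$
is nonpositive. The second derivatives of $f(\phi)$ are bounded, so
$$B_t+\kappa^{-2}M(|\phi_{t+1}|^2-|\phi_t|^2)\le O(\kappa^{-2}M\theta^2).$$
Summing gives
$$B_1+\dots+B_{t-1}+\kappa^{-2}M|\phi_t|^2\le O(\kappa M)\qquad(t\le K).$$
Thus $|\phi_t|\lesssim\kappa$, and these $B_t$ sum to at most $O(\kappa M)$. By induction the windows stay in $Q$ when $\kappa$ is small.

On the second half, argue backward from $v$, using $-\langle u_t,f(\phi)\rangle+\kappa^{-2}M|\phi|^2$ at $\phi_{t+1}$. The same bounds result. The middle edge advances $\gtrsim1$ along $e$ and $O(\kappa)$ across it, so its slope is also $O(\kappa)$. The right side of (7) is therefore at most $O(\kappa M)$.

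The walk has length $O(1)$. By (5) and the Cauchy–Schwarz inequality, $\sum\alpha_t\ge\sigma_v^2/(2\sum r_t)$. This proves (6).

As $a$ varies, the $d+1$ vectors $e$ contain a ball of fixed radius about zero in their convex hull. Hence (6) gives $|u_v|+\sigma_v^2\lesssim\kappa M$ in each of the chosen balls.

Finally, whp every sensor $v$ has a neighbor $w$ in each ball. By (5),
$$\big|\sigma_v^2+2\langle p_v-p_w,u_v\rangle\big|\le2|u_w|+\sigma_w^2+2\sigma_v\sigma_w\lesssim\sqrt\kappa\,M.$$
These $d+1$ linear forms in $(\sigma_v^2,u_v)$ form a system with bounded inverse. So $M\lesssim\sqrt\kappa M$, which is impossible for small $\kappa$. □

## 6 Exactness of sparse-SOS relaxations

In this section we assume the conclusions of Lemma 3 and fix a solution $\mathsf E$ of order $q\ge2$.

### 6.1 Moment inequalities

Let $\xi_i=x_i-p_i$ and $m_k=\max_i\mathsf E|\xi_i|^{2k}$, with $m_0=1$. Let $\bar m_k$ be the same maximum over the sensors in the clusters. Our aim is to show that $m_1=0$.

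Let $y_1,y_2,\dots$ be a bounded number of polynomials of degree at most $q/k$ in the variables of one edge. Every form $P$ of degree $2k$ with bounded coefficients satisfies
$$|\mathsf EP(y)|\lesssim\max_l\mathsf Ey_l^{2k}.\tag{8}$$
Indeed, $(\mathsf Ey^{\alpha+\beta})^2\le\mathsf Ey^{2\alpha}\,\mathsf Ey^{2\beta}$ for multi-indices of degree $k$, so it suffices to bound the even monomials. Among the maximizers of $\mathsf Ey^{2\alpha}$, take $\alpha$ of largest Euclidean norm. The same inequality shows that $\alpha$ is not the midpoint of two other multi-indices. Hence $y^\alpha$ is a pure power.

In particular, every form of degree $2k$ in $(\xi_i,\xi_j)$ with bounded coefficients has value $O(m_k)$. Also, the unit vectors $e_a$ from the anchors to a sensor $v$ span $\mathbb R^d$, uniformly in $p_v$. Thus
$$\mathsf E|\xi_v|^{2k}\lesssim\max_a\mathsf E\langle\xi_v,e_a\rangle^{2k}.\tag{9}$$

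For a unit vector $e$ and an oriented edge $(i,j)$, write
$$\lambda_i=\langle\xi_i,e\rangle,\qquad\zeta=\xi_j-\xi_i,\qquad A=\frac{|\zeta+r(f-e)|^2}{2r},$$
$$\Delta=\frac r2|f-e|^2=r-\langle p_j-p_i,e\rangle.$$
Since $g_{ij}=|\zeta|^2+2r\langle\zeta,f\rangle$, the following hold modulo $g_{ij}$:
$$\lambda_j-\lambda_i\equiv\Delta-A,\tag{10}$$
$$\lambda_j-\lambda_i\equiv\langle\zeta,e\mp f\rangle\mp\frac{|\zeta|^2}{2r},\tag{11}$$
$$4r^2-|\zeta|^2\equiv|\zeta+2rf|^2.\tag{12}$$
Congruent polynomials of degree at most $2q$ have the same value under $\mathsf E$.

Define the nonnegative numbers
$$\alpha=\frac{\mathsf E|\zeta|^2}r,\qquad\beta=\frac{\mathsf E[(\lambda_i+\lambda_j)^2|\zeta|^2]}r,$$
which do not depend on the orientation of the edge. Multiplying (11) by $\lambda_i+\lambda_j$ and using the Cauchy–Schwarz inequality, we obtain
$$|\mathsf E\lambda_j^2-\mathsf E\lambda_i^2|\lesssim\text{tilt}\cdot m_1+\sqrt{\alpha\beta}.\tag{13}$$
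Thus the second moment in direction $e$ is nearly conserved along edges nearly parallel to $e$, provided $\beta$ is small. This is where we gain over ESDP.

**Lemma 4**

(a) *For $1\le k\le q$, we have $m_k\lesssim m_{k-1}$ and $\bar m_k\lesssim\eta\sqrt{m_{k-1}m_k}$.*

(b) *For $2\le2k\le q$, we have $m_k\lesssim\bar m_k+\bar m_{2k}$.*

*Proof* (a) The difference $|\xi_j|^{2k}-|\xi_i|^{2k}$ is a bounded linear combination of terms $\zeta^lyy'$. Here $\zeta^l$ is a coordinate of $\zeta$, and $y,y'$ are monomials in $(\xi_i,\xi_j)$ of degrees $k-1$ and $k$. By (12) and (8),
$$(\mathsf E[\zeta^lyy'])^2\le\mathsf E[|\zeta|^2y^2]\,\mathsf E[y'^2]\le4r^2\,\mathsf E[y^2]\,\mathsf E[y'^2]\lesssim r^2m_{k-1}m_k.$$
So if $v$ is joined to an anchor by a walk of length $\ell$, then $\mathsf E|\xi_v|^{2k}\lesssim\ell\sqrt{m_{k-1}m_k}$. By Lemma 3(a), we can take $\ell\lesssim1$ for every sensor and $\ell\lesssim\eta$ in the clusters.

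(b) Given a sensor $v$, choose one neighbor $w$ in each cluster, and put
$$y_w=|\xi_v|^2+2\langle\xi_v,p_v-p_w\rangle\equiv2\langle x_v-x_w,\xi_w\rangle+|\xi_w|^2\pmod{g_{vw}}.\tag{14}$$
The coordinates of $\xi_v$ are bounded linear combinations of the $y_w$. By (8), $\mathsf E|\xi_v|^{2k}\lesssim\max_w\mathsf Ey_w^{2k}$.

By Lagrange's identity, $|x_v-x_w|^{2k}|\xi_w|^{2k}-\langle x_v-x_w,\xi_w\rangle^{2k}$ is a sum of squares. Also, $|x_v-x_w|^2\equiv d_{vw}^2\le1$. Applying (8) to the right side of (14) gives $\mathsf Ey_w^{2k}\lesssim\bar m_k+\bar m_{2k}$. □

### 6.2 Nie's relaxation

Since $(d-1)^2/(2d-1)<(d-1)/2$, the next theorem separates Nie's relaxation from ESDP in every dimension $d\ge2$.

**Theorem 2** *In the model of Sect. 2, if $D\ge CL^{d+(d-1)^2/(2d-1)}$, then whp the sparse-SOS relaxation of order two is exact.*

*Proof* Put $\kappa=C^{-1/(d-1)}$ and $R=\lceil L^{(d-1)/(2d-1)}\rceil$. Then
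$$\theta=\kappa L^{-(d-1)/(2d-1)},\qquad R\theta\lesssim\kappa,\qquad L\theta R^{-d/(d-1)}\le\kappa,\qquad\eta=o(1).$$
The tilts along an $R$-zigzag sum to $O(\kappa)$ in case (i), and to $O(\kappa+\eta)$ in case (ii).

*First moments.* Let $u_i=\mathsf E\xi_i$ and $M=\max|u_i|$. By (11), a forward edge has
$$\langle u_j-u_i,e\rangle=-\alpha/2+O(|f-e|M).$$
A long edge has $\alpha\lesssim m_1$ and $|\langle u_j-u_i,e\rangle|\lesssim m_1+\text{tilt}\cdot M$. Summing over an $R$-zigzag of either kind gives
$$\langle u_v,e\rangle+\frac12\sum\alpha\le O\big(Rm_1+(\kappa+\eta)M\big).$$
Use this in case (i), for every anchor and both signs of $e$. It gives $M\lesssim Rm_1+(\kappa+\eta)M$, so $M\lesssim Rm_1$ for small $\kappa$. It follows that on every $R$-zigzag,
$$\sum\alpha\lesssim Rm_1.\tag{15}$$

*Third moments.* Let $e$ point from an anchor $a$ to another anchor $a'$, and put $T_i=\mathsf E\lambda_i^3$. Multiply (10) by
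$$\lambda_i^2+\lambda_i\lambda_j+\lambda_j^2=\tfrac34(\lambda_i+\lambda_j)^2+\tfrac14(\lambda_i-\lambda_j)^2.$$
This yields $\frac34\mathsf E[A(\lambda_i+\lambda_j)^2]\le T_i-T_j+O(\Delta m_1)$. Moreover,
$$4A+4\Delta-|\zeta|^2/r=|\zeta+2r(f-e)|^2/r.$$
Hence every oriented edge satisfies
$$0\le\tfrac3{16}\beta\le T_i-T_j+O(\Delta m_1).\tag{16}$$

Sum (16) along the walks of Lemma 3(b), from $a$ to $i$ and from $i$ to $a'$. On each of them $\sum\Delta\lesssim\theta^2$. Since $T_a=T_{a'}=0$, we get
$$|T_i|\lesssim\theta^2m_1\qquad\text{for every $i$ in the tube.}$$
Similarly, Lemma 3(a) gives $T_v\le O(\eta m_1)$ for $v$ in the cluster of $a$.

Take an $R$-zigzag of kind (ii) ending at such a sensor $v$. By (16), each of its $O(R)$ maximal runs of forward edges has $\sum\beta\lesssim\theta^2m_1$. The same bound holds for each long edge other than the last, on orienting the edge so that $f$ is close to $e$. The last edge, oriented away from $v$, has $\beta\lesssim\eta m_1$.

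*Second moments.* Sum (13) along this zigzag. By (15) and the Cauchy–Schwarz inequality,
$$\mathsf E\lambda_v^2\lesssim(\kappa+\eta)m_1+\sqrt{Rm_1\cdot R\theta^2m_1}+\sqrt{m_1\cdot\eta m_1}\lesssim(\kappa+\sqrt\eta)m_1.$$
The $d$ choices of $a'$ give independent directions, so $\bar m_1\lesssim(\kappa+\sqrt\eta)m_1$. Lemma 4(a) gives $\bar m_2\lesssim\eta m_1$. By Lemma 4(b), $m_1\lesssim(\kappa+\sqrt\eta)m_1$. For large $C$ and $n$, this forces $m_1=0$. □

### 6.3 Higher orders

We next show that the exponent approaches $d$ at least geometrically fast as the order grows.

**Theorem 3** *Fix $\epsilon\in(0,1]$, and let*
$$J=3+\left\lceil\frac{\ln(d/\epsilon)}{\ln(1+1/d)}\right\rceil.$$
*In the model of Sect. 2, if $D\ge L^{d+\epsilon}$, then whp the sparse-SOS relaxation of order $2J$ is exact.*

*Proof* Here $\eta=L^{-\epsilon/d}$ and $\theta=o(1)$. By Lemma 4,
$$m_J\lesssim\eta\sqrt{m_{J-1}m_J}+\eta\sqrt{m_{2J-1}m_{2J}}\lesssim\eta\sqrt{m_{J-1}m_J}+\eta m_J.$$
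Hence $m_J\lesssim\eta^2m_{J-1}$.

We claim that such a bound improves when the degree is lowered. Precisely, for $1\le k\le J-2$ and $1/L\le S=o(1)$,
$$m_{k+2}\lesssim S^2m_{k+1}\quad\Longrightarrow\quad m_{k+1}\lesssim S^{2(1+1/d)}m_k.\tag{17}$$

To prove this, let $0<s\le S$, and define the increasing polynomial $F$ by
$$F(0)=0,\qquad F'(t)=t^{2k}(t+s)^2.$$
On an edge, $F(\lambda_j)-F(\lambda_i)=(\lambda_j-\lambda_i)H$, where
$$H=\int_0^1F'\big((1-t)\lambda_i+t\lambda_j\big)\,dt$$
is an integral of squares. The polynomial $2t^{2k+2}+2s^2t^{2k}-F'(t)$ is also a square. So (8) and the hypothesis of (17) give
$$\mathsf EH\lesssim V,\qquad\mathsf E[|\zeta|^2H]\lesssim m_{k+2}+s^2m_{k+1}\lesssim S^2V,$$
where $V=m_{k+1}+s^2m_k$.

Take $R=\lceil S^{-(d-1)/d}\rceil\le L$, and an $R$-zigzag of kind (i) from $a$ to $v$. By (10), the value of $\mathsf EF(\lambda)$ increases by at most $\Delta\,\mathsf EH$ on a forward edge. On a long edge the tilt is $O(S)$. By (11) and $2\langle\zeta,e\mp f\rangle\le|\zeta|^2+|e\mp f|^2$, the increase there is at most
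$$O\big(\mathsf E[(|\zeta|^2+S^2)H]\big)=O(S^2V).$$
Our choice of $R$ gives
$$\sum_{\rm forward}\Delta\lesssim R^{-(d+1)/(d-1)}\le S^{1+1/d},\qquad RS^2\lesssim S^{1+1/d}.\tag{18}$$
Therefore $\mathsf EF(\lambda_v)\le O(S^{1+1/d}V)$. The zigzag for $-e$ gives the same bound for $\mathsf EF(-\lambda_v)$.

The odd terms cancel when we add these bounds, because
$$F(t)+F(-t)=\frac{2s}{k+1}\,t^{2k+2}.$$
Using (9), we obtain
$$s\,m_{k+1}\le C_2S^{1+1/d}(m_{k+1}+s^2m_k),$$
with $C_2$ independent of $s$. Choose $s=2C_2S^{1+1/d}$, which is at most $S$ for large $n$. Then $m_{k+1}\le s^2m_k$, proving (17).

Apply (17) for $k=J-2,\dots,1$. Start with $S=\eta$, and after each step replace $S$ by $\max(S^{1+1/d},1/L)$. By the choice of $J$, the last step has $S=1/L$. Hence
$$m_2\lesssim L^{-2-2/d}m_1.\tag{19}$$

Finally, take zigzags of kind (i) with $R=\lfloor L\rfloor$. All their edges have length $\asymp1$ and tilt $O(\theta/L)$. Thus $\alpha\lesssim m_1$ and $\beta\lesssim m_2$ on every edge. Summing (13) over the $O(L)$ edges and using (9) and (19), we get
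$$m_1\lesssim\theta m_1+L\sqrt{m_1m_2}\lesssim(\theta+L^{-1/d})m_1.\tag{20}$$
So $m_1=0$ for large $n$. □

## 7 Relationship between local and SDP relaxations

### 7.1 The threshold for local solutions

We now show that no order can bring the exponent below $d$. The reason is that a point mass can be carried to one fixed measure, exactly, along every sufficiently long path.

Write $\mu\sim_r\mu'$ if $\mu$ and $\mu'$ have a coupling $(X,X')$ with $|X-X'|=r$ almost surely. The uniform measures on concentric spheres of radii $R,R'$ are so related whenever $|R-R'|\le r\le R+R'$. Indeed, one can apply a uniformly random rotation to a suitable pair of points.

**Lemma 5** *There are $T=T(d)$ and a probability measure $\mu^*$ of mean zero, with $\mu^*\sim_r\mu^*$ for all $r\in(0,1]$, such that the following holds. Given $p\in Q$ and $r_1,r_2,\ldots\in(0,1]$, there are compactly supported probability measures $\mu_t$, each depending only on $p,r_1,\dots,r_t$, with*
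$$\mu_0=\delta_p,\qquad\mu_{t-1}\sim_{r_t}\mu_t,\qquad\mu_t=\mu^*\ \text{ whenever }r_1+\dots+r_t\ge T.$$

*Proof* Let $\omega$ be uniform on the sphere of radius $12$ about the origin, and let $\nu_p$ be uniform on the ball $B(p,11)$. We proceed in three stages, each of bounded total length.

*Stage 1.* The convolution $\nu_p*\omega$ is the law of $p+ZU$, where $U$ is a uniform unit vector and $Z\in[1,23]$ is independent of $U$. After total length $\ell$, use the law of $p+\min(\ell,Z)U$. Conditionally on $Z$, consecutive measures satisfy the condition for concentric spheres. Once $\ell\ge23$, we have reached $\nu_p*\omega$.

Since $\omega\sim_r\omega$, we have $\nu*\omega\sim_r\nu'*\omega$ whenever $\nu,\nu'$ have a coupling with distances in $\{0,r\}$. From now on we change only the first factor. Each part of its mass may stay in place or move by exactly $r$.

*Stage 2.* Write $\nu_p=\pi+\nu$, where $\pi$ is the restriction to $B(0,10)$. The measure $\pi$ does not depend on $p$, and $\nu$ is supported in $10\le|x|\le12$. At each step, move $\nu$ radially inward by $r$, until the total movement lies in $[4,5)$. The resulting measure, still called $\nu$, has bounded density and is supported in $B(0,8)$.

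*Stage 3.* Let $\nu^*$ be uniform on $B(0,1)$ with the same mass as $\nu$. Split $\nu$ into $N$ equal portions $\nu/N$. We convert them to $\nu^*/N$ one after another, using $\pi$ as a relay.

Let $X,Y$ be independent, with laws proportional to $\nu,\nu^*$. Put $W=Y-X$, so that $|W|\le9$. The current portion is distributed as $X+sW$, starting from $s=0$. A step of length $r$ changes $s$ to $s'=\min(1,s+r/9)$.

Since $d\ge2$, we can choose $u(W)$ measurably with
$$|u(W)|=|u(W)-(s'-s)W|=r.$$
The point $X'=X+sW+u(W)$ lies in $B(0,9)$. The pair $(X,W)$ has bounded density and $W$ has bounded range, so $X'$ has bounded density, uniformly in $p$, $r$ and $s$. For a large constant $N$, the law of $X'$ times the mass of one portion is therefore at most $\pi$.

Move the portion from $X+sW$ to $X'$. At the same time, move an equal part of $\pi$ from $X'$ to $X+s'W$. Both moves have length $r$, and together they leave $\pi$ unchanged. Each portion is converted within length $10$.

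We end at $\mu^*=(\pi+\nu^*)*\omega$ and remain there. □

**Theorem 4** *Consider the model of Sect. 2.*

(a) *If $D\le cL^d$, then whp there is a compactly supported local solution of range $\lfloor cL/\ln L\rfloor$ in which all but $n^{1/4}$ sensors have marginal $\mu^*$. In particular, the sparse-SOS relaxation of every order has a solution that places all these sensors at the origin. This remains true for any prescribed set of at most $n^{1/20}$ anchors in $Q$.*

(b) *If $D\ge CL^d$, then whp the true configuration is the only local solution of range one.*

*Proof* (a) Let $\rho=\lfloor cL/\ln L\rfloor$, and call a cycle *short* if it has at most $4\rho+1$ edges. For small $c$, we have $(2D)^{8\rho+2}\le n^{1/40}$. By a first moment bound, whp at most $n^{1/20}$ nodes lie on short cycles.

Whp no ball of radius $2\rho$ hops contains two cycles. Otherwise, the graph would contain a path on $j\le8\rho+1$ nodes with two further edges, each joining an end of the path to one of its nodes. The expected number of these is at most
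$$\sum_{j\le8\rho+1}j^2(2n)^j(D/n)^{j+1}=o(1).$$

Take as roots the anchors and the nodes on short cycles, and set aside the edges of those cycles. We claim that Lemma 1 applies to the remaining graph. Conditioning on the set of short cycles conditions the remaining edges on a decreasing event that is independent of the positions. For fixed positions and roots, failure of the conclusion of Lemma 1 is an increasing event. By Harris's inequality [6], increasing and decreasing events are negatively correlated under a product measure. So the conditioning does not increase the failure probability.

Use the length as cost, with $T$ from Lemma 5. Give each root the point mass at its true position, and use the measures of Lemma 5 as states. We obtain a measure at every node, and on every edge a coupling at the correct distance. The edges set aside join roots and need no further treatment.

Now let the nodes of $B$ be pairwise within $\rho$ hops. Let $H$ be the ball of radius $2\rho$ about one of them. It has at most one cycle, and that cycle is short. Removing the roots from $H$ therefore leaves a forest. On its trees, take independent Markov chains with the prescribed node measures and edge couplings, and fix the roots at their true positions. Every edge of $H$ then has the correct length almost surely. Assign to $B$ the marginal of this law.

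It remains to check consistency. A root-free path in $H$ is the only path in $H$ between its ends, because every cycle in $H$ consists of roots. Also, $H$ contains all shortest paths between nodes of $B$. Thus the law on $B$ is determined by the Markov chains on the union of the root-free shortest paths between its nodes. This description is independent of $H$ and is compatible with passing to subsets of $B$.

(b) Here $\eta$ and $\theta$ are arbitrarily small constants when $C$ is large. By Lemma 3(a), all marginals of a local solution have bounded support, and $|\xi_w|\lesssim\eta$ almost surely in the clusters. Let $S_0=\max_i\operatorname{ess\,sup}|\xi_i|$. By (14), $S_0\lesssim\eta$.

Put $S=\max(S_0,1/L)$ and $R=\lceil S^{-(d-1)/d}\rceil$. Follow an $R$-zigzag of kind (i). By (10) and (11), the essential supremum of $\lambda$ increases by at most $\Delta$ on a forward edge and by $O(S^2)$ on a long edge. Using (18), all anchors and both signs of $e$, we get $S_0\lesssim S^{1+1/d}$.

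For small $\eta$ this excludes $S=S_0$. Hence $S_0\lesssim L^{-1-1/d}$, and the moments of the solution satisfy (19). Now (20) gives $m_1=0$. □

### 7.2 Comparison with the SDP relaxation

The next proposition is included as a benchmark. Its proof follows the known method of combining an $\ell_1$ estimate with an approximate dual certificate, as in phase retrieval [2, 4].

We use two standard facts. First, a sum of independent centered random matrices of dimensions at most $n$, with norms $O(1)$ and matrix variance $O(D)$, has norm $O(\sqrt{DL})$ with probability at least $1-n^{-3}$, provided $D\ge L$. This is Bernstein's inequality [15]. Second, the contraction principle [9, Theorem 4.12] states that, for independent random signs, the mean of $\sup_t\big|\sum\pm|t_k|\big|$ over a bounded set of vectors $t$ is at most twice the mean of $\sup_t|\sum\pm t_k|$.

**Proposition 1** *In the model of Sect. 2, if $D/L\to\infty$, then whp the SDP relaxation is exact.*

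*Proof* All sums below involve sensors only. Write $p_{ij}=p_i-p_j$, and likewise for other vectors. Call $u=(u_i)$ *reduced* if $\|u\|_1=\sum|u_i|$ cannot be decreased by adding an infinitesimal rigid motion. Put $t_{ij}=|\langle p_{ij},u_{ij}\rangle|$.

Let $W$ consist of one sensor from each ball used in the proof of Theorem 1(b). The simplex on $W$ is infinitesimally rigid, and the vectors $p_{iw}$, $w\in W$, span $\mathbb R^d$, both with uniform constants. Hence a reduced $u$ satisfies
$$\|u\|_1\lesssim n\sum_{w,w'\in W}t_{ww'}+\sum_i\sum_{w\in W}t_{iw}.$$
Whp each ball contains $\gtrsim n$ sensors. Averaging over $W$ then gives $\sum_{i<j}t_{ij}\gtrsim n\|u\|_1$.

By symmetrization and contraction, the mean of
$$\sup_{\|u\|_1\le1}\Big|\sum_{\mathcal A}t_{ij}-\frac Dn\sum_{i<j}t_{ij}\Big|$$
is at most a constant times the mean of $\max_i|\sum_{j\sim i}\pm p_{ij}|$. The latter is $O(\sqrt{DL})=o(D)$. So whp
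$$\sum_{\mathcal A}t_{ij}\gtrsim D\|u\|_1\qquad\text{for all reduced }u.\tag{21}$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the affine functions of the positions, and put $w_{ij}=n\Pi_{ij}$. Whp all $w_{ij}$ are $O(1)$. The Laplacian of the complete graph with these weights is $n(I-\Pi)$. By Bernstein's inequality, whp the weighted Laplacian of the sensor graph is within $O(\sqrt{DL})$ of $D(I-\Pi)$. Also, whp $|\sum_{j\sim i}w_{ij}p_{ij}|\lesssim\sqrt{DL}$ for all $i$, and all degrees are at most $2D$.

Write a realization in $\mathbb R^{d'}$ as $x_i=Gp_i+x_0+y_i$, where $G$ is linear and each coordinate of $y$ lies in $\ker\Pi$. With $u_i=\frac12(G^TG-I)p_i+G^Ty_i$, all pairs satisfy
$$|x_{ij}|^2-|p_{ij}|^2=2\langle p_{ij},u_{ij}\rangle+|y_{ij}|^2.$$
We may replace $u$ by a reduced vector without affecting this identity. Its left side vanishes on edges. Hence (21) gives $\|u\|_1\lesssim\sum|y_i|^2$, while
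$$D\sum|y_i|^2\lesssim\sum_{\mathcal A}w_{ij}|y_{ij}|^2=-2\sum_i\Big\langle u_i,\sum_{j\sim i}w_{ij}p_{ij}\Big\rangle\lesssim\sqrt{DL}\,\|u\|_1.$$
Thus $y=0$ and $u=0$, so the sensors are the image of the true ones under an isometric embedding of $\mathbb R^d$. Whp each anchor has $d+1$ affinely independent neighbors, and is therefore fixed by this embedding. The anchors affinely span $\mathbb R^d$, so $x=p$. □

Combining these results gives strict comparisons on typical planar networks.

**Corollary 1** *Consider the model of Sect. 2 with $d=2$.*

(a) *If $D=L^\gamma$ with $7/3<\gamma<5/2$, then whp Nie's relaxation is exact, while at most $n^{1/4}$ sensors have the same position in all ESDP solutions.*

(b) *If $D=L^\gamma$ with $1<\gamma<2$, then whp the SDP relaxation is exact, while for every $q$ at most $n^{1/4}$ sensors have the same position in all sparse-SOS solutions of order $q$.*

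## 8 Conclusion and further remarks

On Type I networks, raising the degree of an edge-based relaxation lowers the number of measurements it needs by an unbounded factor. The advantage of sparse-SOS over ESDP observed in [5] thus persists for large networks. Its observed advantage over SDP does not: there is a range of densities in which SDP is exact and every order of the sparse hierarchy fails.

Several questions remain. For Nie's relaxation in the plane, we have only placed the threshold exponent in $[2,7/3]$. We do not know whether any fixed order attains the exponent $d$. Theorem 1(a) concerns exactness only, since the solution we construct is a small perturbation of the true one. The solution in Theorem 4(a), by contrast, has root mean square error bounded away from zero. Finally, our proofs of exactness use edges of many different lengths and exact distances, so they do not cover unit disc graphs of small radius or noisy measurements.

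## References

1. Biswas, P., Ye, Y.: Semidefinite programming for ad hoc wireless sensor network localization. In: Proc. 3rd IPSN, pp. 46–54 (2004)
2. Candès, E.J., Li, X.: Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. Found. Comput. Math. **14**, 1017–1026 (2014)
3. Charikar, M., Makarychev, K., Makarychev, Y.: Integrality gaps for Sherali–Adams relaxations. In: Proc. 41st STOC, pp. 283–292 (2009)
4. Demanet, L., Hand, P.: Stable optimizationless recovery from phaseless linear measurements. J. Fourier Anal. Appl. **20**, 199–221 (2014)
5. Gouveia, J., Pong, T.K.: Comparing SOS and SDP relaxations of sensor network localization. Comput. Optim. Appl. **52**, 609–627 (2012)
6. Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proc. Camb. Philos. Soc. **56**, 13–20 (1960)
7. Javanmard, A., Montanari, A.: Localization from incomplete noisy distance measurements. Found. Comput. Math. **13**, 297–345 (2013)
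8. Lasserre, J.B.: Convergent SDP-relaxations in polynomial optimization with sparsity. SIAM J. Optim. **17**, 822–843 (2006)
9. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
10. Lew, A., Nevo, E., Peled, Y., Raz, O.E.: Sharp threshold for rigidity of random graphs. Bull. Lond. Math. Soc. **55**, 490–501 (2023)
11. Nie, J.: Sum of squares method for sensor network localization. Comput. Optim. Appl. **43**, 151–179 (2009)
12. Pong, T.K., Tseng, P.: (Robust) edge-based semidefinite programming relaxation of sensor network localization. Math. Program. **130**, 321–358 (2011)
13. So, A.M.-C., Ye, Y.: Theory of semidefinite programming for sensor network localization. Math. Program. **109**, 367–384 (2007)
14. Tasissa, A., Lai, R.: Exact reconstruction of Euclidean distance geometry problem using low-rank matrix completion. IEEE Trans. Inf. Theory **65**, 3124–3144 (2019)
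15. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
16. Wainwright, M.J., Jordan, M.I.: Graphical models, exponential families, and variational inference. Found. Trends Mach. Learn. **1**, 1–305 (2008)
17. Waki, H., Kim, S., Kojima, M., Muramatsu, M.: Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. SIAM J. Optim. **17**, 218–242 (2006)
18. Wang, Z., Zheng, S., Ye, Y., Boyd, S.: Further relaxations of the semidefinite programming approach to sensor network localization. SIAM J. Optim. **19**, 655–673 (2008)
19. Zhu, Z., So, A.M.-C., Ye, Y.: Universal rigidity and edge sparsification for sensor network localization. SIAM J. Optim. **20**, 3059–3081 (2010)
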